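# A Short Proof That Testing Top Monotonicity of Partial Orders Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz showed that it is NP-complete to decide whether a profile of partial orders extends to a top monotonic profile of weak orders. We give a short proof of this theorem whose only outside ingredient is the NP-completeness of Set Splitting. It needs neither the hardness of an ordering problem nor any result on single-peaked preferences. In one direction, each agent ranks the alternatives by their distance from a point on a line. In the other, a single most preferred alternative is located on the axis.

*Keywords:* social choice theory, domain restrictions, top monotonicity, partial orders, computational complexity.
*JEL:* C63, D71

## 1. Introduction

When a group of agents chooses among alternatives by majority, there may be no alternative that survives every pairwise vote. A classical remedy is to restrict the preferences that agents may hold, for instance to *single-peaked* ones [3]. Barberà and Moreno [2] introduced *top monotonicity*, which generalizes both the single-peaked and the *single-crossing* restriction and still supports a median voter theorem.

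To use such a restriction, one must be able to recognize it. For weak orders, Magiera and Faliszewski [11] test top monotonicity in polynomial time. For partial orders, one asks whether the missing comparisons can be supplied so that the restriction holds. This question is NP-complete for single-peakedness [5, 9], for single-crossingness [4] and, by the main theorem of Aziz [1, Theorem 2], for top monotonicity.

Aziz's proof, the only one of that theorem known to us, rests on two other results. It starts from the non-betweenness problem, whose hardness is a theorem of Guttmann and Maucher [8]. It then completes the votes by walking along the axis, checks that the completions are single-peaked, and invokes the theorem that single-peaked profiles are top monotonic. We remove both dependencies and the completion procedure.

- We prove Aziz's theorem by one direct reduction from Set Splitting, using a single auxiliary alternative. Each completion is described by one real number, and top monotonicity of the completed profile follows from one inequality.
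- The same reduction gives NP-hardness of extending partial orders to any domain that contains the one-dimensional Euclidean profiles of linear orders and consists of top monotonic profiles.

The closest earlier argument is the reduction from Set Splitting by Fitzsimmons and Lackner [5, Theorem 2] for single-peakedness. We borrow their vote with two comparisons and their central alternative. The idea of reading a partition from the two sides of a central element goes back to Opatrny [12]. Their proof also uses a totally ordered vote and a characterization of extendable votes by forbidden valleys. We avoid the former by using all orderings of each triple, and the latter by using distances. Their profiles are always top monotonic (see Example 1), so we add agents with prescribed favourites, a device taken from Aziz [1]. Thraves Caro and Tomasi [13] recently proved hardness of a related completion problem, starting from the ordering problem Betweenness.

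## 2. Top Monotonicity

Let $N$ be a finite set of agents and $A$ a finite set of alternatives. A *weak order* is a complete and transitive relation. In a profile $\succsim=(\succsim_i)_{i\in N}$ of weak orders on $A$, the strict part of $\succsim_i$ is $\succ_i$, and $t_i(S)$ is the set of agent $i$'s best alternatives in $S\subseteq A$. An alternative is a *top* if it belongs to $t_j(A)$ for some agent $j$. The family $A(\succsim)$ consists of $A$ and all three-element sets of tops. Given a linear order $>$ on $A$, called the *axis*, $y$ is *between* $x$ and $z$ if $x>y>z$ or $z>y>x$.

**Definition 1** (Top monotonic [2]). A profile of weak orders is *top monotonic* if some axis has the following property. Whenever $S\in A(\succsim)$, $i,j\in N$, $x\in t_i(S)$, $y\in t_j(S)$, $z\in S$, and $y$ is between $x$ and $z$, we have
$$y\succsim_i z,\qquad\text{and moreover }\ y\succ_i z\ \text{ if } z\notin t_i(S)\cup t_j(S).$$

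**Remark 1.** The original definition also requires each $t_i(A)$ to be a finite union of closed intervals. This is automatic because $A$ is finite.

Taking $S=A$ gives the only consequence of top monotonicity that we use.

**Observation 1.** *In a profile that is top monotonic with respect to $>$, if $x\in t_i(A)$ and a top $y$ is between $x$ and $z$, then $y\succsim_i z$.*

## 3. Top monotonicity and distances

A profile is *1-Euclidean* if the alternatives can be identified with distinct real numbers, and each agent $i$ given an *ideal point* $p_i\in\mathbb R$, so that
$$u\succsim_i v\iff |u-p_i|\le |v-p_i|.$$
The next fact is well known, and we check it directly.

**Lemma 1.** *Every 1-Euclidean profile is top monotonic.*

*Proof.* Use the order of the real line as the axis. Let $x\in t_i(S)$ and $z\in S$, and let $y$ be between them. Then
$$|y-p_i|<\max\{|x-p_i|,\,|z-p_i|\}=|z-p_i|,$$
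where the equality holds because $x$ is best for $i$ in $S$. Thus $y\succ_i z$. ∎

## 4. Complexity of testing top monotonicity

A partial order is given by its strict comparisons. A weak order *extends* it if all these comparisons remain strict.

**Definition 2** (Top monotonicity of partial orders [1]). A profile of partial orders is *top monotonic* if its members can be extended to weak orders that form a top monotonic profile.

An instance of **Set Splitting** is a finite set $X$ with a family $\mathcal F$ of three-element subsets of $X$. The question is whether $X$ can be partitioned into two parts so that no member of $\mathcal F$ lies within one part. This problem is NP-complete [10; 6, problem SP4].¹

**Theorem 1** (Aziz [1]). *It is NP-complete to decide whether a profile of partial orders is top monotonic.*

*Proof.* An extension together with an axis is a certificate. Since $A(\succsim)$ has at most $1+|A|^3$ members, Definition 1 can be checked in polynomial time. So the problem is in NP.

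Given an instance $(X,\mathcal F)$ of Set Splitting, let $A=X\cup\{o\}$, where $o$ is new. We create the following agents, who make no comparisons other than those listed.

- For each $e\in X$, agent $e$ prefers $e$ to every other alternative.
- For each member of $\mathcal F$ and each of its six orderings $(a,b,c)$, agent $abc$ has
$$a\succ b\qquad\text{and}\qquad o\succ c.$$

These votes are partial orders and can be written down in polynomial time. We show that the profile is top monotonic if and only if $\mathcal F$ can be split.

($\Rightarrow$) Fix an extension that is top monotonic with respect to $>$. The agents of the first kind make every element of $X$ a top. Partition $X$ into the two sides of $o$, and suppose that some member of $\mathcal F$ lies on one side. Reversing the axis preserves betweenness, so we may name its elements so that
$$a>b>c>o.$$
Let $i$ be agent $abc$, take $x\in t_i(A)$, and apply Observation 1.

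- If $x>c$, then $c$ is between $x$ and $o$, so $c\succsim_i o$.
- Otherwise $b$ is between $x$ and $a$, so $b\succsim_i a$.

Either conclusion contradicts the vote of $i$. Hence the partition splits $\mathcal F$.

($\Leftarrow$) Fix a partition that splits $\mathcal F$. Put $o$ at $0$, the elements of one part at distinct points of the interval $(2,3)$, and those of the other part at distinct points of $(-3,-2)$. By Lemma 1, it suffices to give each agent an ideal point whose distances respect her comparisons.

Agent $e$ gets the point $e$. For agent $abc$, assume by symmetry that $a>0$. Then $b$ or $c$ is negative.

- If $c<0$, take the point $a$. It is closer to $a$ than to $b$, and closer to $0$ than to $c$.
- If $b<0$, take the point $1$. Then $|a-1|<2<|b-1|$ and $|0-1|=1<|c-1|$.

Thus the profile has a 1-Euclidean extension, which is top monotonic. ∎

The proof shows more than the theorem asks for, since the extension it constructs is of a very special kind.

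**Corollary 1.** *Let $\mathcal D$ be a class of top monotonic profiles that contains every 1-Euclidean profile of linear orders. Deciding whether a profile of partial orders has an extension in $\mathcal D$ is NP-hard.*

*Proof.* Use the same reduction. An extension in $\mathcal D$ is top monotonic, so it yields a splitting. Conversely, given a splitting, the ideal points above satisfy all required inequalities strictly. We can therefore move them slightly to avoid the finitely many midpoints of pairs of alternatives. The extension then consists of linear orders and belongs to $\mathcal D$. ∎

In particular, Theorem 1 also holds if the extensions must be linear orders. The corollary also covers the single-peaked and the single-crossing profiles of linear orders, since both classes contain the 1-Euclidean ones [7] and are top monotonic [2]. It thus recovers, for general partial orders, the hardness results of [9] and [4].

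Finally, we explain why the agents of the first kind are needed.

**Example 1.** Delete these agents. Then no vote prefers anything to $o$, so every vote can be extended with $o$ as its unique best alternative. The only top is now $o$, and Definition 1 holds vacuously, whether or not $\mathcal F$ can be split. The same argument applies to the profiles of [5, Theorem 2], in which the central alternative is maximal in every vote.

## 5. Conclusion

We derived the NP-completeness of testing top monotonicity of partial orders directly from Set Splitting. The hard profiles contain only two kinds of votes: those that name a favourite and those that make two disjoint comparisons. Each constructed profile either has a 1-Euclidean extension or has no top monotonic extension at all.

---

¹ Some formulations also allow two-element sets. A pair $\{a,b\}$ can be replaced by $\{a,b,u\}$, $\{a,b,v\}$, $\{a,b,w\}$ and $\{u,v,w\}$, where $u,v,w$ are new.
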